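# How Gaussian can a positive denominator be? Sharp cumulant bounds for random ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry–Esseen bounds for ratios of Gaussian functionals require the denominator to be positive and, after centring, to have small third and fourth cumulants. We determine how far these requirements are compatible. A unit-variance multiple integral of order $q$ that is bounded below by $-m$ has fourth cumulant at least $c_qm^{-2}$, in every dimension. Its least possible Kolmogorov distance to the normal law has order $m^{-1}$ for $q=2$ and order $m^{-2}$ for every even $q\ge4$. The proof also gives the Gaussian moderate deviation lower bound up to the scale $\kappa_4^{-1/2}$ on every chaos. As an application, we show that a published bound for random ratios needs an additional term.

## 1. Introduction

This paper concerns a constraint that is built into the central limit theorem for random ratios. Es-Sebaiy and Alazemi [EA] study

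$$Q_T=\frac{\sigma^{-1}(G_T-\mathbb EG_T)+T^{-1/2}(A_T+a_T)}{G_T/(\rho\sqrt T)},\qquad G_T-\mathbb EG_T=V_T+\frac{R_T}{\sqrt T}.\tag{1.1}$$

Here $V_T,R_T,A_T$ belong to the $q$th Wiener chaos $\mathcal H_q$, $a_T$ is real, and

$$\mathbb EG_T\sim\rho\sqrt T,\qquad \operatorname{Var}G_T\to\sigma^2,\qquad \|R_T\|_2+\|A_T\|_2+|a_T|=o(\sqrt T),\tag{1.2}$$

with $\rho,\sigma>0$. Write $M(F)=\max(|\kappa_3(F)|,\kappa_4(F))$ and let $\mathcal N$ be standard normal. Their Theorem 3.1 bounds $d_{Kol}(Q_T,\mathcal N)$ by

$$\mathcal B_T=M\Big(\frac{V_T}\sigma\Big)+CT^{1/4}\Big|\frac{\mathbb EG_T}{\rho\sqrt T}-1\Big|+C|\operatorname{Var}G_T-\sigma^2|+C\,\frac{\|R_T\|_2+\|A_T\|_2+|a_T|}{\sqrt T}.\tag{1.3}$$

The proof clears the denominator, so it uses $G_T>0$. This hypothesis is made explicit in the sequel [E]. Thus one random variable must be nearly Gaussian and must never fall more than a multiple of $\sqrt T$ below its mean. We ask:

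*How close to Gaussian can a multiple integral be if it is bounded below by $-m$?*

For $q=2$, diagonalization gives $\kappa_3\ge2/m$ at unit variance. For higher $q$ there is no diagonalization, and a nonnegative polynomial need not be a sum of squares. Our main result, Theorem 3.4, implies that every $F\in\mathcal H_q$ with $q\geq2$ and $\mathbb EF^2=1$ satisfies

$$\operatorname{ess\,inf}F\le-\frac{c_q}{\sqrt{\kappa_4(F)}}.\tag{1.4}$$

The exponent is optimal for every even $q$. The skewness obstruction, on the other hand, is special to $q=2$. For even $q\ge4$ we construct $F\ge-m$ with $\kappa_3=O(m^{-3})$ and $\kappa_4=O(m^{-2})$.

The closest earlier results known to us are the following.

- Nourdin and Peccati [NP2] identified $M(F)$ as the exact rate in total variation. Mansanarez, Poly and Swan [MPS] obtained Edgeworth expansions of all orders. These approximations have errors polynomial in $\kappa_4$, so they locate the support only up to a logarithmic scale.
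- Schulte and Thäle [ST, Theorem 5] proved Gaussian tail estimates up to the scale $\kappa_4^{-\alpha(q)/(2q-2)}$, where $\alpha(q)=(q+2)/(3q+2)$ for even $q$. For $q=4$ this yields $\kappa_4\ge cm^{-14}$. Their Proposition 3 shows that the full moderate deviation principle can fail beyond $\kappa_4^{-1/(2q-2)}$. Theorem 3.5 below shows that its lower half persists up to $\kappa_4^{-1/2}$ for every $q$.
- Latała's two-sided estimates [La] concern $|F|$ and do not distinguish the two tails. The same is true of the related theorem that a bounded polynomial on the discrete cube has an influential variable [DFKO].

Our method is to build a probability measure under which $F$ has a large negative mean. Prescribing cumulants by a polynomial perturbation of a Gaussian is an old idea in dimension one [F]. We make it dimension-free by ordering the vertices of diagrams, in the spirit of Mingo and Speicher [MS]. To reach the sharp exponent we must also truncate all matrix flattenings of the kernel at once. This resembles the simultaneous smoothing problem of Drescher and Fawzi [DF], who treat commuting or non-overlapping marginals. We need overlapping ones, but only at a common level and up to constants, and we make no claim about their general conjecture.

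Section 2 collects the tools and Section 3 proves the two main inequalities. Section 4 contains the applications: the optimal Kolmogorov rates in Section 4.1, and the ratio (1.1) in Section 4.2.

## 2. Preliminaries

Let $X$ be an isonormal process over a real separable Hilbert space $\mathcal H$. We write $I_k$ for the multiple integral and $J_k$ for the projection onto $\mathcal H_k$; see [NP1]. The norm $\|\cdot\|$ on tensors is the Hilbert norm. Unless stated otherwise, $c$ and $C$ are positive constants depending only on the orders involved.

• **Contractions.** For $f\in\mathcal H^{\odot k}$ with $k\ge2$, put $\beta(f)=\max_{1\le r<k}\|f\otimes_rf\|$. By [NP1, Lemma 5.2.4],

$$\mathbb EI_k(f)^2=k!\|f\|^2,\qquad \kappa_4(I_k(f))\ge\beta(f)^2.\tag{2.1}$$

By hypercontractivity, all $L^p$ norms with $2\le p<\infty$ are equivalent on a fixed sum of chaoses.

• **Finite dimension.** Conditioning on the first $n$ coordinates of $X$ preserves each chaos and preserves almost sure lower bounds. It converges in every $L^p$ as $n\to\infty$. When $\mathcal H=\mathbb R^n$, we have $I_k(f)=H_f(X)$, where the polynomials $H_f$ depend linearly on $f$ and satisfy

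$$e^{\langle t,x\rangle-|t|^2/2}=\sum_{k\ge0}\frac{H_{t^{\otimes k}}(x)}{k!}.\tag{2.2}$$

A polynomial that is nonnegative almost surely is nonnegative everywhere.

• **Flattenings.** We call the $k$ indices of $g\in(\mathbb R^n)^{\otimes k}$ its legs. For $S\subset\{1,\dots,k\}$, view $g$ as an operator $g_S:\mathcal H^{\otimes S}\to\mathcal H^{\otimes S^c}$, with operator norm $\|g\|_S$. Define the norm

$$[g]=\max\{\|g\|_S:\ S\ne\emptyset,\ S^c\ne\emptyset\}.$$

Symmetrization increases neither $\|g\|$ nor $[g]$. If $f$ is symmetric and $|S|=r$, the fourth powers of the singular values of $f_S$ sum to $\|f\otimes_rf\|^2$.

• **Diagram formula [PT, Chapter 7].** A joint cumulant of multiple integrals is a sum of contractions of their kernels. The sum runs over those pairings of all arguments that pair no two arguments of the same kernel and that connect all the kernels.

• **Entropy.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and let $D(\cdot\|\gamma)$ denote relative entropy. If $W$ is a Brownian motion, $u$ is adapted and $\mu$ is the law of $W_1+\int_0^1u_s\,ds$, then [Le, Proposition 1] gives

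$$D(\mu\|\gamma)\le\frac12\int_0^1\mathbb E|u_s|^2\,ds.\tag{2.3}$$

Restricting both measures to the partition $\{A,A^c\}$ gives

$$\mu(A)\log\frac1{\gamma(A)}\le D(\mu\|\gamma)+\log2.\tag{2.4}$$

• **Kolmogorov distance.** For $F\in\mathcal H_q$ with $q\ge2$ and $\mathbb EF^2=1$,

$$cM(F)\le d_{Kol}(F,\mathcal N)\le CM(F).\tag{2.5}$$

This follows from [MPS, Theorem 1.2]. That theorem places the law of $F$ within $C_{q,l}\,\kappa_4(F)^{(l+1)/2}$, in total variation, of the signed measure with density

$$\phi(x)\Big(1+\sum_{j=3}^{4l-1}\frac{\mathbb EH_j(F)}{j!}H_j(x)\Big),$$

where $\phi$ is the normal density and $H_j$ is the $j$th Hermite polynomial. Taking $l=1$ gives the upper bound.

For the lower bound take $l=2$, and note that $\mathbb EH_3(F)=\kappa_3(F)$ and $\mathbb EH_4(F)=\kappa_4(F)$. Equivalence of norms in dimension five gives $d_{Kol}\ge cM-C\kappa_4^{3/2}$, which suffices when $\kappa_4$ is small. When $\kappa_4$ is bounded away from zero, so is $d_{Kol}$, by hypercontractivity, while $M\le C$.

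## 3. Main result

We prepare the proof with three lemmas, in which $\mathcal H=\mathbb R^n$. None of their constants depends on $n$.

**Lemma 3.1.** *Let $f\in\mathcal H^{\odot k}$ with $k\ge2$, and let $\lambda>0$. There is $f'\in\mathcal H^{\odot k}$ such that*

$$[f']\le C_k\lambda,\qquad \|f-f'\|\le C_k\,\beta(f)/\lambda.$$

*Proof.* List the nonempty proper subsets of $\{1,\dots,k\}$ as $S_1,\dots,S_L$, in order of nondecreasing size. Put $g_0=f$ and $\Lambda_l=2^l\lambda$. At step $l$, write $g=g_{l-1}$ and $S=S_l$, and take the singular value decomposition $g=\sum_js_j\,a_j\otimes b_j$ along $S$. Set

$$w=\sum_{s_j>\Lambda_l}s_j\,a_j\otimes b_j,\qquad g_l=g-w.$$

We claim that $\|g_l\|_{S_i}\le\Lambda_{l+1}$ for all $i\le l$. This is clear for $i=l$. For $R=S_i$ with $i<l$, induction gives $\|g\|_R\le\Lambda_l$, so it suffices to prove $\|w\|_R\le\Lambda_l$.

The tensor $w$ can be obtained from $g$ by an orthogonal projection acting on the legs in $S$. It can also be obtained by one acting on the legs in $S^c$. Hence $\|w\|_R\le\|g\|_R$ if $R\cap S=\emptyset$ or $R\subset S$.

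In the remaining case, $S\setminus R$ and $R\setminus S$ are nonempty and have fewer elements than $S$. Both therefore occur earlier in the list. View $a_j$ and $b_j$ as operators

$$\mathsf A_j:\mathcal H^{\otimes(R\cap S)}\to\mathcal H^{\otimes(S\setminus R)},\qquad \mathsf B_j:\mathcal H^{\otimes(R\setminus S)}\to\mathcal H^{\otimes(R\cup S)^c}.$$

Orthonormality of the $b_j$ and of the $a_j$, respectively, gives

$$\Big\|\sum_js_j^2\mathsf A_j\mathsf A_j^*\Big\|_{op}=\|g\|_{S\setminus R}^2,\qquad \Big\|\sum_js_j^2\mathsf B_j^*\mathsf B_j\Big\|_{op}=\|g\|_{R\setminus S}^2.$$

Since $w_R=\sum_{s_j>\Lambda_l}(\mathsf A_j\otimes I)(I\otimes s_j\mathsf B_j)$, the Cauchy–Schwarz inequality yields

$$\|w\|_R\le\Big\|\sum_{s_j>\Lambda_l}\mathsf A_j\mathsf A_j^*\Big\|_{op}^{1/2}\Big\|\sum_js_j^2\mathsf B_j^*\mathsf B_j\Big\|_{op}^{1/2}\le\frac{\|g\|_{S\setminus R}\,\|g\|_{R\setminus S}}{\Lambda_l}\le\Lambda_l.$$

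This proves the claim.

It remains to bound $e_l=\|f-g_l\|$. Put $b=\beta(f)/\lambda$. Splitting the singular values of $f_S$ at $\lambda$ gives $f=f_1+f_2$ with $\|f_1\|_S\le\lambda$ and $\|f_2\|\le b$. Therefore

$$\|w\|^2=\langle w,g\rangle\le\lambda\sum_{s_j>\Lambda_l}s_j+\|w\|(b+e_{l-1})\le\tfrac12\|w\|^2+\|w\|(b+e_{l-1}).$$

Hence $e_l+b\le3(e_{l-1}+b)$, and so $e_L\le3^Lb$. Take $f'$ to be the symmetrization of $g_L$. ∎

**Lemma 3.2.** *Let $\Gamma$ be obtained from tensors $g_1,\dots,g_v$, each of order at least two, by contracting pairs of legs that belong to different tensors. Suppose that the resulting graph is connected and that each $g_i$ keeps at least one free leg. Then*

$$[\Gamma]\le\prod_{i=1}^v[g_i],\qquad \|\Gamma\|\le\|g_1\|\prod_{i=2}^v[g_i].$$

*Proof.* Fix a nonempty proper subset $S$ of the free legs. Call its elements inputs and the other free legs outputs. Let $A$ be the set of vertices that have an input, and $B$ the set of those that have an output. Both sets are nonempty, and together they cover all vertices.

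Order the vertices by increasing $\operatorname{dist}(i,A)-\operatorname{dist}(i,B)$. A vertex outside $A$ lies in $B$, and a neighbour closer to $A$ comes strictly earlier. Likewise, a vertex outside $B$ has a strictly later neighbour.

Let $S_i$ consist of the inputs of $g_i$ and its legs joined to earlier vertices. Then $S_i$ is nonempty and proper. Up to permutations of tensor factors, $\Gamma_S$ is the composition of the operators $(g_i)_{S_i}\otimes I$ in this order. The first bound follows.

For the second bound, declare all free legs outputs and order the vertices by distance from vertex $1$. The first operator has norm $\|g_1\|$, and every other $S_i$ is nonempty and proper. ∎

**Lemma 3.3.** *Let $2\le k\le d$. There are $\delta,C>0$, depending only on $d$, with the following property. For every $g\in\mathcal H^{\odot k}$ with $[g]\le\delta$, there is a probability measure $\mu$ on $\mathbb R^n$, with all moments finite, such that*

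$$\int p\,d\mu=\sum_{l\ge0}\frac1{l!}\,\mathbb E\big[p(X)\,I_{lk}(g^{\tilde\otimes l})\big]\tag{3.1}$$

*for every polynomial $p$ of degree at most $d$, and*

$$D(\mu\|\gamma)\le\tfrac12\big(1+C[g]\big)\,k!\|g\|^2.\tag{3.2}$$

*Proof.* Consider families $h=(h_2,\dots,h_d)$ with $h_j\in\mathcal H^{\odot j}$, equipped with the two norms

$$[h]=\max_j[h_j],\qquad |h|_*^2=\sum_jj!\|h_j\|^2.$$

Let $W$ be a Brownian motion in $\mathbb R^n$, with multiple integrals $I^W_j$. Define an adapted process $u$ and a centred vector $Y$ by

$$\langle u_s,e\rangle=\sum_{j=2}^dj\,I^W_{j-1}\big(h_j(e,\cdot)\otimes\mathbf 1_{[0,s]}^{\otimes(j-1)}\big),\qquad Y=W_1+\int_0^1u_s\,ds.$$

By the isometry, $\int_0^1\mathbb E|u_s|^2ds=|h|_*^2$.

For $2\le j\le d$, expand the $j$th cumulant tensor $K_j$ of $Y$ by multilinearity and the diagram formula. There are three kinds of terms.

- Terms without a drift factor contribute $\mathrm{Id}$ if $j=2$, and zero otherwise.
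- In a term with one drift factor, all $j-1$ copies of $W_1$ are paired with that factor, so it contains $h_j$. These terms sum to $j\cdot j\cdot(j-1)!\int_0^1s^{j-1}ds\;h_j=j!\,h_j$.
- In a term with at least two drift factors, each copy of $W_1$ is paired with a leg of some $h_i$ and makes that leg free. Deleting these copies leaves a connected graph, in which each $h_i$ also keeps the free leg marked $e$ above. The time integrations contribute a scalar independent of $n$.

Thus

$$K_j=\mathbf 1_{\{j=2\}}\mathrm{Id}+j!\big(h_j+\mathcal R_j(h)\big),$$

where $\mathcal R_j(h)$ is a fixed linear combination of contractions as in Lemma 3.2, each with between $2$ and $d$ vertices. By that lemma and multilinearity, whenever $[h],[h']\le r\le1$,

$$[\mathcal R(h)-\mathcal R(h')]\le C_1r\,[h-h'],\qquad |\mathcal R(h)|_*\le C_1r\,|h|_*.$$

Regard $g$ as a family with a single nonzero entry, and put $r=2[g]$. Choose $\delta$ so that $r\le1$ and $C_1r\le1/2$. Then $h\mapsto g-\mathcal R(h)$ is a contraction of the ball $\{[h]\le r\}$. Its fixed point satisfies $|h|_*\le|g|_*/(1-C_1r)$. Let $\mu$ be the law of the corresponding $Y$. Then (3.2) follows from (2.3).

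Up to degree $d$, the formal cumulant series of $Y$ is $|t|^2/2+\langle g,t^{\otimes k}\rangle$. By (2.2), up to the same degree,

$$\sum_j\frac{\mathbb EH_{t^{\otimes j}}(Y)}{j!}=\exp\langle g,t^{\otimes k}\rangle.$$

This is (3.1) for the polynomials $H_{t^{\otimes j}}$ with $j\le d$, which span all polynomials of degree at most $d$. ∎

The main theorem applies to any nonnegative element of a finite sum of chaoses.

**Theorem 3.4.** *Let $q\ge2$, and let $G\in\bigoplus_{j=0}^q\mathcal H_j$ be nonnegative almost surely. For every integer $k$ with $q/2<k\le q$,*

$$(\mathbb EG)^2\,\kappa_4(J_kG)\ \ge\ c_q\,\big(\operatorname{Var}J_kG\big)^3,\tag{3.3}$$

*where $c_q>0$ depends only on $q$. In particular, (1.4) holds.*

*Proof.* By conditioning and passing to the limit, we may assume $\mathcal H=\mathbb R^n$. Then $G=p(X)$ with $p\ge0$ everywhere. If $J_kG=0$, there is nothing to prove. Otherwise, by homogeneity, assume $J_kG=I_k(f)$ with $\|f\|=1$, and write $\beta=\beta(f)>0$.

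Lemma 3.1 with $\lambda=2C_k\beta$ gives $f'$ such that

$$[f']\le2C_k^2\beta,\qquad \langle f,f'\rangle\ge\tfrac12.$$

Apply Lemma 3.3 with $d=q$ and $g=-\delta f'/(2C_k^2\beta)$. Since $2k>q$, only the terms $l=0$ and $l=1$ remain in (3.1). Hence

$$0\le\int p\,d\mu=\mathbb EG+k!\langle f,g\rangle\le\mathbb EG-\frac{k!\,\delta}{4C_k^2\beta}.$$

So $\beta\,\mathbb EG\ge c$, and (2.1) gives (3.3). Taking $G=m+F$ and $k=q$ gives (1.4), after renaming the constant. ∎

The same measure shows that the large values occur with at least Gaussian probability, on the logarithmic scale.

**Theorem 3.5.** *Let $q\ge2$ and $0<\varepsilon<1$. There is $c_0=c_0(q,\varepsilon)>0$ such that, for every $F\in\mathcal H_q$ with $\mathbb EF^2=1$ and every real $y$ satisfying*

$$1/c_0\le|y|\le c_0\,\kappa_4(F)^{-1/2},$$

*we have*

$$\mathbb P\big(|F-y|\le\varepsilon|y|\big)\ge\exp\big(-(1+\varepsilon)y^2/2\big).$$

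*Proof.* First suppose $\mathcal H=\mathbb R^n$. Write $F=I_q(f)$ and $\kappa=\kappa_4(F)$, and identify $F$ with the polynomial $H_f$. Fix a small $\eta>0$. By Lemma 3.1 and (2.1), there is $F'=I_q(f')$ with

$$\|F-F'\|_2\le\eta,\qquad [f']\le C\sqrt\kappa/\eta.$$

Put $g=yf'$, so that $[g]\le Cc_0/\eta$. Choose $c_0\le\eta$ small enough that $[g]\le\min(\delta,\eta)$, and apply Lemma 3.3 with $k=q$ and $d=2q$.

On polynomials of degree at most $2q$, the measure $\mu$ acts as the signed density

$$1+yF'+\tfrac12y^2J_{2q}(F'^2).$$

Consequently $\int F\,d\mu=y\,\mathbb E[FF']=y(1+O(\eta))$. By hypercontractivity and the identity $\operatorname{Var}F^2=2+\kappa$,

$$\int F^2d\mu\le1+C|y|+\frac{y^2}2\sqrt{\operatorname{Var}F^2\,\operatorname{Var}F'^2}\le1+C|y|+y^2\big(1+\kappa/2+C\eta\big).$$

Since $1/|y|\le\eta$ and $\kappa\le c_0^4\le\eta$, we obtain

$$\int(F/y-1)^2d\mu\le C\eta.$$

The set $A=\{|F-y|\le\varepsilon|y|\}$ therefore has $\mu(A)\ge1-C\eta/\varepsilon^2$. Also $D(\mu\|\gamma)+\log2\le(1+C\eta)y^2/2$ by (3.2). Now (2.4) gives

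$$-\log\gamma(A)\le\frac{1+C\eta}{1-C\eta/\varepsilon^2}\cdot\frac{y^2}2,$$

which is the required bound when $\eta$ is small.

For general $\mathcal H$, halve $c_0$ and apply the result to the normalized finite-dimensional conditional expectations of $F$. The bound passes to the limit because the interval is closed. ∎

**Remark 3.6.** For even $q$, the variable $(q!\,n)^{-1/2}\sum_{i\le n}H_q(X_i)$ is at least $-C\sqrt n$ and has fourth cumulant of order $1/n$. So the exponent in (1.4) and the range in Theorem 3.5 are optimal.

The condition $k>q/2$ is also necessary. If $2\le k\le q/2$, take $G=(1+F_n)^2$, where $F_n\in\mathcal H_k$ has unit variance and $\kappa_4(F_n)\to0$. Then $\mathbb EG=2$, and the product formula and (2.1) give $J_kG-2F_n\to0$ in $L^2$. Thus (3.3) fails.

We do not know whether $c_q$ can be chosen independently of $q$.

## 4. Applications

From now on $\mathcal H$ is infinite-dimensional. We first show that, beyond the second chaos, a lower bound on $F$ is compatible with very small skewness. The idea is to confine a random multilinear form by a radial term of small variance.

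**Lemma 4.1.** *Let $q\ge4$ be even. For all sufficiently large $m$ there is $F\in\mathcal H_q$ with*

$$\mathbb EF^2=1,\qquad F\ge-m/2,\qquad |\kappa_3(F)|\le Cm^{-3},\qquad \kappa_4(F)\le Cm^{-2}.$$

*Proof.* Write $q=2p$ and $N=qn$. Split $x\in\mathbb R^N$ into $q$ blocks $x^{(1)},\dots,x^{(q)}$ of length $n$. For independent uniform random signs $\epsilon_{i_1\dots i_q}$, put

$$P(x)=n^{-q/2}\sum_{i_1,\dots,i_q}\epsilon_{i_1\dots i_q}\,x^{(1)}_{i_1}\cdots x^{(q)}_{i_q}.$$

For every choice of signs, $P(X)$ belongs to $\mathcal H_q$ and has variance one.

We use the Kahane–Salem–Zygmund argument [K]. At a fixed $q$-tuple of unit vectors, the sum above exceeds $t$ in modulus with probability at most $2e^{-t^2/2}$. Its supremum over all such tuples is at most twice its maximum over a product of $1/(2q)$-nets. This product can be chosen with at most $(1+4q)^{qn}$ points. Hence, with probability at least $2/3$,

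$$|P(x)|\le C_0\,n^{1/2-p}|x|^{2p}\quad\text{for all }x.\tag{4.1}$$

Averaging over the signs gives $\mathbb E_\epsilon P(x)^4\le3\prod_j(|x^{(j)}|^2/n)^2$. Therefore

$$\mathbb E_\epsilon\,\kappa_4(P(X))\le3\big((1+2/n)^q-1\big)\le C/n.$$

Since $\kappa_4\ge0$, Markov's inequality lets us fix signs for which both (4.1) and $\kappa_4(P(X))\le C/n$ hold.

Define the rescaled Laguerre polynomials $L_j$ by

$$\sum_{j\ge0}L_j(r)\frac{t^j}{j!}=(1+2t)^{-N/2}\exp\Big(\frac{rt}{1+2t}\Big).\tag{4.2}$$

The variable $L_p(|X|^2)$ lies in $\mathcal H_{2p}$ and has variance $4^p(p!)^2\binom{p+N/2-1}{p}\le Cn^p$. The polynomial $L_p$ is monic, and its coefficient of $r^i$ is $O(n^{p-i})$. Young's inequality gives $L_p(r)\ge r^p/2-Cn^p$ for $r\ge0$.

Set

$$Z=2C_0\,n^{1/2-p}L_p(|X|^2),\qquad F^\circ=P(X)+Z.$$

By (4.1), $F^\circ\ge-C\sqrt n$. Moreover $\|Z\|_2\le Cn^{(1-p)/2}\le Cn^{-1/2}$, since $p\ge2$.

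Changing the sign of the first block reverses $P$ and preserves $Z$. Thus all mixed moments that are odd in $P$ vanish. In particular, $\mathbb E(F^\circ)^2=1+\|Z\|_2^2$, and by hypercontractivity

$$\kappa_4(F^\circ)=\kappa_4(P)+6\kappa(P,P,Z,Z)+\kappa_4(Z)\le C/n,\qquad \kappa_3(F^\circ)=3\,\mathbb E[P^2Z]+O(n^{-3/2}).$$

Since $P$ is homogeneous of degree $q$, the law of $|x|^2$ under $P^2d\gamma$ is $\chi^2_{N+2q}$. Integrating (4.2) against this law gives $(1+2t)^q$. Hence

$$\mathbb E\big[P^2L_p(|X|^2)\big]=2^pq!/(q-p)!,$$

and $\mathbb E[P^2Z]=O(n^{1/2-p})=O(n^{-3/2})$.

Finally, normalize $F^\circ$ and take $n=\lfloor cm^2\rfloor$ with $c$ small. ∎

### 4.1. Optimal Kolmogorov rates under a lower bound

Define

$$\mathcal D_q(m)=\inf\big\{d_{Kol}(F,\mathcal N):\ F\in\mathcal H_q,\ \mathbb EF^2=1,\ F\ge-m\text{ a.s.}\big\}.$$

**Theorem 4.2.** *For odd $q$, the class in this definition is empty. As $m\to\infty$,*

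$$\mathcal D_2(m)\asymp m^{-1},\qquad \mathcal D_q(m)\asymp m^{-2}\quad\text{for every even }q\ge4.$$

*Proof.* For odd $q$, the law of $F$ is symmetric, so $F\ge-m$ implies $|F|\le m$. Each finite-dimensional conditional expectation is then a bounded centred polynomial, hence zero. This contradicts $\mathbb EF^2=1$.

For $q=2$, write $F=\sum_i\lambda_i(X_i^2-1)$. Conditioning on finitely many coordinates shows that $F\ge-m$ forces $\lambda_i\ge0$ and $\sum_i\lambda_i\le m$. For any value of the variance, Cauchy–Schwarz then gives

$$\kappa_3(F)=8\sum_i\lambda_i^3\ge\frac{8\big(\sum_i\lambda_i^2\big)^2}{m}=\frac{2(\operatorname{Var}F)^2}{m}.\tag{4.3}$$

The lower bound follows from (2.5). The normalized chi-square variable with $\lfloor2m^2\rfloor$ degrees of freedom gives the upper bound.

For even $q\ge4$, combine (2.5) with Theorem 3.4 and Lemma 4.1. ∎

### 4.2. Random ratios

We return to (1.1)–(1.3). In this subsection the constants may also depend on $\rho$, $\sigma$ and the constant in (1.3).

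**Theorem 4.3.** *Assume (1.2), with $q\ge2$.*

1. *If $G_T>0$ almost surely, then $q$ is even and $\mathcal B_T\ge c/T$ for large $T$. If $q=2$, then $\mathcal B_T\ge c/\sqrt T$ for large $T$.*

2. *Without assuming positivity, if $T\kappa_4(G_T)\to0$, then*
$$\liminf_{T\to\infty}\frac1T\log\mathbb P(G_T<0)\ge-\frac{\rho^2}{2\sigma^2}.$$

3. *For every even $q\ge4$, there is a family satisfying (1.2), with $G_T>0$, such that*
$$\mathcal B_T\asymp\frac1T,\qquad \lim_{T\to\infty}\sqrt T\,d_{Kol}(Q_T,\mathcal N)=\frac1e\sqrt{\frac2\pi}.$$

*Proof.* (1) The order $q$ is even by Theorem 4.2. Put $U_T=G_T-\mathbb EG_T$. Hypercontractivity gives

$$|\kappa_j(U_T)-\kappa_j(V_T)|\le C\|R_T\|_2/\sqrt T,\qquad j=3,4.$$

Hence $\mathcal B_T\ge cM(U_T)$. Now apply Theorem 3.4 to $G_T$, or (4.3) when $q=2$.

(2) Put $F=U_T/\|U_T\|_2$ and $x=\mathbb EG_T/\|U_T\|_2\sim\rho\sqrt T/\sigma$. For large $T$, Theorem 3.5 applies with $y=-(1+\varepsilon)x/(1-\varepsilon)$. The event $\{|F-y|\le\varepsilon|y|\}$ is contained in $\{G_T<0\}$. Let $T\to\infty$ and then $\varepsilon\to0$.

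(3) Let $m=\sqrt T$, and take $V_T$ from Lemma 4.1. Set

$$G_T=m+V_T,\qquad \rho=\sigma=1,\qquad R_T=A_T=a_T=0.$$

Then $G_T\ge m/2$, and $\mathcal B_T=M(V_T)\asymp m^{-2}$ by Lemma 4.1 and part (1).

We have $Q_T=V_T/(1+V_T/m)<m$. For $z<m$, put $\psi(z)=z/(1-z/m)$ and let $\Phi$ be the normal distribution function. By (2.5), uniformly in $z<m$,

$$\mathbb P(Q_T\le z)=\mathbb P(V_T\le\psi(z))=\Phi(\psi(z))+O(m^{-2}).$$

For $|z|\le m^{1/5}$, Taylor's formula gives

$$\Phi(\psi(z))-\Phi(z)=\frac{z^2\phi(z)}m+O(m^{-6/5}).$$

For the other $z<m$, the numbers $z$ and $\psi(z)$ have the same sign and modulus at least $m^{1/5}/2$. The difference is then $o(1/m)$. For $z\ge m$, the error is at most $1-\Phi(m)$. It remains to note that $\max_zz^2\phi(z)=e^{-1}\sqrt{2/\pi}$. ∎

**Remark 4.4.** Part (3) shows that the inequality $d_{Kol}(Q_T,\mathcal N)\le\mathcal B_T$ of [EA, Theorem 3.1] needs an additional term of order $T^{-1/2}$, even for positive denominators. This term comes from the dependence on $z/\sqrt T$ of the variance of the linearized numerator. Part (1) explains why the omission cannot be seen at the level of rates when $q=2$: there, positivity already forces $\mathcal B_T$ to be at least of that order.

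**Remark 4.5.** Let $Z$ be the stationary Ornstein–Uhlenbeck process with drift parameter $\theta$, observed at times $t_i=i\Delta_n$, where $\Delta_n\to0$ and $T=n\Delta_n\to\infty$. The functional

$$F_n(Z)=\sqrt T\Big(\frac1n\sum_{i=0}^{n-1}Z_{t_i}^2-\frac1{2\theta}\Big)$$

of [EA, Section 4] is at least $-\sqrt T/(2\theta)$, and its variance tends to $1/(2\theta^3)$. By (4.3),

$$\kappa_3(F_n(Z))\ge(1+o(1))\,\theta^{-5}T^{-1/2}.$$

The estimate $\kappa_3=O(T^{-3/2})$ quoted in [EA, Lemma 4.3] therefore cannot hold. By Lemma 4.1, that order first becomes possible in the fourth chaos. Neither this correction nor the one in Remark 4.4 changes the rates stated in [EA] for the drift estimators, since each of them already contains $T^{-1/2}$.
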